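# Learning Long Treatment Searches from Short Ones: Horizon Extrapolation in Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent bandits shorten the search for a patient's best treatment by using a model of $M$ disease subtypes. That model must be learned from earlier patients, who should also be spared long searches. We ask how many training patients, each given at most $h$ trials chosen by the learner, are needed to predict every adaptive search of $H\ge h$ trials to accuracy $\epsilon$. Consider $K$ treatments with Gaussian rewards of bounded mean, or Bernoulli rewards with means bounded away from 0 and 1. We prove that $\mathrm{poly}(K,h)\,(2M/\epsilon)^{O(H/h)}$ patients suffice when $h\gtrsim\sqrt{H\log(2M/\epsilon)}$, with no separation between subtypes. For large enough $M$ and $H/h$, we show that $\epsilon^{-\Omega(H/h)}$ patients are necessary, and that with Bernoulli rewards no number suffices when $h\lesssim\sqrt{H\log(1/\epsilon)}$. The main tool is an inequality that bounds the disagreement of two models on long adaptive experiments by their disagreement on short ones. A weaker version holds for arbitrary reward distributions. When subtypes can be told apart within about $H/2$ trials and best treatments have a gap, we obtain near-optimal fixed-confidence search, valid for all but rare subtypes. The results concern sample size, not computation.

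## 1 Introduction

Patients with a chronic disease often try several therapies before one is found that suits them. Each trial takes time and may cause harm, so the search should be short. It can be much shorter if patients fall into a few subtypes whose responses are known.

Mwai et al. (2023) formalize this as fixed-confidence pure exploration in a latent bandit (Maillard and Mannor, 2014; Hong et al., 2020). Their algorithms receive an exact latent variable model and use it to reduce the expected number of trials. They leave open how to recover that model to a prescribed precision.

Learning the model conflicts with the reason for wanting it. The obvious method is to test each training patient until their subtype is clear, and then to cluster. This subjects training patients to the long searches that the model was meant to prevent. Moment methods need fewer trials per patient, but the published guarantee without separation requires a number of patients exponential in $\min(M,H)$, even when training and deployment have the same length $H$ (Kwon et al., 2022).

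In this work, we study training searches that are *shorter* than the search to be deployed. A training record may be too short to reveal the patient's subtype, and the deployed strategy can never be run to completion during training. We show that the cost is governed by the ratio $H/h$, which appears as the exponent of the sample size.

**Main contributions.** **1)** We prove lower bounds on the number of training patients, for prediction and for fixed-confidence search (Section 3). **2)** We prove an extrapolation inequality for adaptive experiments on finite mixtures. It does not depend on the number of treatments, the subtype frequencies or their separation (Section 5). **3)** For the regular reward families defined below, and $h\gtrsim\sqrt{H\log(2M/\epsilon)}$, we obtain a learner whose exponent $O(H/h)$ is optimal in the worst case (Sections 4, 5). **4)** For regular rewards, identifiable subtypes and a positive gap, we remove the known-model assumption from the problem of Mwai et al., for all but rare subtypes (Section 6).

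## 2 Problem formulation

There are $K$ treatments, or arms, and a known family $\mathcal P$ of reward distributions. A *type* $\theta$ assigns to each arm $a$ a distribution $p_\theta^a\in\mathcal P$, with mean $\theta(a)$. Given the type, each trial of arm $a$ returns an independent draw from $p^a_\theta$. An *$M$-state model* $\nu$ is a probability distribution on at most $M$ types, called its states. We hold the patient's observed context fixed and omit it.

An $n$-step strategy $\pi$ chooses each of $n$ arms as a function of the preceding history. Let $P^\pi_\theta$ be the law of the history, and let $P^\pi_\nu=\sum_\theta\nu(\theta)P^\pi_\theta$. We write $\|\cdot\|$ for the total variation norm, scaled so that probability measures have norm one, and define

$$D_n(\mu,\nu)=\sup_{n\text{-step }\pi}\|P_\mu^\pi-P_\nu^\pi\|.$$

Randomization, early stopping and post-processing cannot increase this distance. If $D_H(\hat\nu,\nu)\le\epsilon$, then for any score in $[0,1]$ computed from $H$ trials, a strategy that is optimal under $\hat\nu$ is $\epsilon$-optimal under $\nu$.

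### 2.1 Learning from short searches

A *learner* meets $N$ patients in turn, drawn independently from an unknown $M$-state model $\nu$. It gives each at most $h$ trials, chosen using all data so far. Its first goal is to return $\hat\nu$ with $D_H(\hat\nu,\nu)\le\epsilon$. We write $r=H/h$.

Its second goal is to solve the problem of Mwai et al. (2023). For a search strategy with stopping time $\tau$ and recommendation $\hat a$, this is

$$\text{minimize }\ \mathbb E_\nu[\tau]\quad\text{subject to}\quad P_\theta(\hat a\text{ is not optimal for }\theta)\le\delta\ \text{ for every state }\theta. \tag{1}$$

We denote the infimum by $\mathrm{OPT}(\delta)$.

### 2.2 Reward families

We call $\mathcal P=\{p_u\}$ *regular* if it is indexed by its mean $u$ in a subinterval of $[0,1]$, all variances are at most one, and there is an integer $\kappa\ge2$ such that all likelihood ratios exist and satisfy

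$$\mathbb E_u\Big[\Big(\frac{dp_v}{dp_u}\Big)^4\Big]\le1+\kappa(u-v)^2,\qquad \mathbb E_u\Big[\Big(\frac{dp_v}{dp_u}\Big)^{1/2}\Big]\le e^{-(u-v)^2/\kappa}. \tag{2}$$

After rescaling, this covers Gaussians with a common variance and bounded means. It also covers Bernoulli rewards with means bounded away from 0 and 1.

We say that $\mathcal P$ has *dimension at most $b$*, where $b\ge1$, if for each $\zeta\in(0,1)$ it has a $\zeta$-net of size at most $(2/\zeta)^b$. Regular families have dimension bounded in terms of $\kappa$. The family of all distributions on a finite set also has finite dimension.

Throughout, $C$ and $c$ are large and small positive constants. They depend only on $\kappa$ in statements about regular families, and are absolute otherwise.

## 3 Lower bounds on the number of patients

In this section, rewards are unit-variance Gaussian or Bernoulli, with means in $[1/4,3/4]$. A learner must succeed with probability at least $3/4$ on every model considered.

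**Proposition 1.** *Let $r\ge C$ and $\epsilon\le1/8$. Consider learners that must achieve $D_H(\hat\nu,\nu)\le\epsilon$.*

*(a) If $h\ge\sqrt{H\log(1/\epsilon)}$ and $M\ge r\log(1/\epsilon)$, then $N\ge\epsilon^{-cr}$.*

*(b) If rewards are Bernoulli, $h\le\sqrt{H\log(1/\epsilon)}/26$ and $M>h$, then no finite $N$ suffices.*

The obstacle remains at constant confidence, even if the learned search may be much slower than the optimal one.

**Proposition 2.** *Let $C\le r\le M^c$, $h\ge\sqrt{H\log M}$ and $0<\Delta\le1/4$. There are two $M$-state models with $K=O(\log M)$ and the following properties.*

*(a) In each model, every best arm leads by at least $\Delta$, and some $H$-step strategy names the state with error at most $1/10$ in every state.*

*(b) A learner needs $N\ge M^{cr/\log r}$ patients to return a strategy that has $\mathbb E_\nu[\tau]\le1/(25\Delta^2)$ and error at most $1/4$ in every state of weight at least $1/(2M)$.*

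**Proof summary.** *We place binomial weights on a fine grid of means and split the grid into its even and odd points. Long experiments detect the oscillation, while short ones average it out. For Proposition 2, we use a sublattice of a product of such grids, and let parity decide which of two arms is best. See Appendix A.1.*

## 4 Algorithm

Algorithm 1 learns to predict strategies of $k=\lfloor h/2\rfloor$ steps to an accuracy $\eta\in(0,1)$. Section 5 shows that its output also predicts longer strategies. Set

$$\zeta=\frac{\eta^2}{64^2k^2M^3},\qquad J=\lceil kM\log_2(M/\zeta)\rceil .$$

Rounding weights and reward distributions gives a finite set $\mathcal N$ of $M$-state models that is a $\zeta$-net for $D_h$. Its size satisfies $\log|\mathcal N|\le CbMK\log(Mh/\zeta)$.

### 4.1 Sampling rule

The learner keeps a list $\Pi$ of $k$-step strategies. A *block* is one of the following:

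- a single trial of a fixed arm;
- the first $t\le k$ steps of a member of $\Pi$;
- the first $t<k$ steps of a member of $\Pi$, followed by one trial of a fixed arm.

A *test* runs two blocks on the same patient, the second ignoring the outcomes of the first. It uses at most $h$ trials. While $|\Pi|\le J$, there are at most $n_T=((J+1)k(K+1))^2$ tests. For a failure probability $\beta\in(0,1)$, each test is run on $n=\lceil2\zeta^{-2}\log(2|\mathcal N|^2n_T/\beta)\rceil$ new patients.

### 4.2 Elimination and stopping rules

The *Scheffé sets* of a test are the sets on which one model in $\mathcal N$ has larger density than another (Devroye and Lugosi, 2001). A model is eliminated if its probability for such a set differs from the observed frequency by more than $\zeta$.

**Algorithm 1** Learning from paired blocks

```
Start with Π empty and all models in the net surviving
repeat
    Run every test of Π not yet run, each on n new patients
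    Eliminate models using the Scheffé sets of these tests
    if |Π| < J and two survivors differ by more than η/2
          on some k-step strategy π then
        Add π to Π
    else
        Return a survivor (any model in the net if none remains)
```

**Lemma 1.** *Let $h\ge2$ and let $\mathcal P$ have dimension at most $b$. Algorithm 1 uses at most $b(MKh/\eta)^C\log(2/\beta)$ patients. With probability at least $1-\beta$, its output satisfies $D_k(\hat\nu,\nu)\le\eta$.*

**Proof summary.** *Two blocks on one patient measure the mean square of a function of the type. A linear relation that holds on the true states must therefore nearly hold on the states of every survivor. So each added strategy reveals a new direction, and a determinant bounds how often that can happen. See Appendix A.2.*

## 5 Upper bound on the number of patients

Our central result compares the distances between two models at different horizons.

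**Theorem 1 (Extrapolation inequality).** *Let $\mu,\nu$ be $M$-state models and let $1\le k\le H$. For regular rewards,*

$$D_H(\mu,\nu)\le8M^2\big(D_k(\mu,\nu)+2e^{-ck}\big)^{ck/H}. \tag{3}$$

*For arbitrary reward distributions, the same holds with the exponent $c(k/H)^3$ in place of $ck/H$.*

**Proof summary.** *We run the long strategy, but carry out each trial only with probability $z$, and otherwise simulate it from a reference type. For small $z$ this is a short experiment, and $z=1$ gives the long one. We continue analytically in $z$. Likelihood ratios can grow exponentially at complex $z$, so we damp them by a Gaussian kernel centered at the reference type. A rank argument shows that a short experiment controls the damped quantity, and a second rank argument removes the damping. See Appendix A.3.*

**Theorem 2.** *Let $\epsilon,\beta\in(0,1)$ and $h\le H$. For regular rewards and $h\ge C\sqrt{H\log(2M/\epsilon)}$, Algorithm 1 with a suitable $\eta$ achieves $D_H(\hat\nu,\nu)\le\epsilon$ with probability at least $1-\beta$, using*

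$$N\le(Kh)^C\,(2M/\epsilon)^{CH/h}\,\log(2/\beta)$$

*patients. For any family of dimension at most $b$, and $h\ge Cr^3\log(2M/\epsilon)$, the same guarantee holds with $N\le b(Kh)^C(2M/\epsilon)^{Cr^3}\log(2/\beta)$.*

*Proof.* Let $\alpha$ be the exponent in Theorem 1 for $k=\lfloor h/2\rfloor$, and take $\eta=\frac12(\epsilon/(8M^2))^{1/\alpha}$. The condition on $h$ gives $2e^{-ck}\le\eta$. Apply Lemma 1 and then Theorem 1. ■

**Remark 1.** *To compare the bounds, take the rewards of Section 3 with $M=K=H=n$ and $\epsilon=n^{-3}$, for large $n$. When $C\sqrt{n\log n}\le h\le n/C$, the minimax number of patients is*

$$n^{\Theta(n/h)}.$$

*In this range, polynomially many patients suffice exactly when training searches are a constant fraction of the deployed length. When $h\le c\sqrt{n\log n}$, the Bernoulli problem is impossible.*

## 6 Fixed-confidence search with a learned model

Whether a recommendation is correct depends on the hidden type, so predicting histories does not by itself solve (1). We assume that, under the true model, some $h_0$-step strategy names the state with error at most $1/3$ in every state. The learner knows $h_0\ge1$, but not the strategy.

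The analysis of Mwai et al. (2023) assumes that distinct states have distinct best arms. In that case one may take $h_0=\lceil6t\rceil$, where $t$ bounds the per-state expected stopping times of any strategy feasible for (1) at $\delta=1/6$. This follows from Markov's inequality.

**Corollary 1.** *Assume the condition above, regular rewards, and that in every state the best arm leads by at least a known $\Delta\in(0,1]$. Let $\delta\le1/2$ and $0<\xi\le\delta/4$. Put $H=2h_0+2$ and $Q=MH/(\Delta\xi)$, and suppose $C\sqrt{H\log Q}\le h\le H$.*

*Then $K^CQ^{CH/h}\log(2/\beta)$ patients suffice to find, with probability at least $1-\beta$, a strategy whose error is at most $\delta$ in every state of weight at least $\xi$, and for which*

$$\mathbb E_\nu[\tau]\le\mathrm{OPT}(\delta-3\xi)+\xi .$$

**Proof summary.** *The identifying strategy turns closeness in $D_H$ into closeness of the states and their weights. We discard very light estimated states and solve (1) in the estimated model. See Appendix A.4.*

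**Remark 2.** *The exponent is optimal up to a factor $\log r$. To see this, apply Proposition 2 with $H\le M$, $\Delta=1/M$, $\delta=1/4$ and $\xi=1/(2M)$. Then $Q$ is polynomial in $M$.*

## 7 Related work

Brunskill and Li (2013) learn latent tasks by clustering long episodes. The closest work on short episodes is Kwon et al. (2022). They learn a near-optimal strategy for the training horizon from $\mathrm{poly}(K)+\mathrm{poly}(M,H)^{\min(M,H)}$ episodes. With at least $2M-1$ trials per episode they also recover the parameters, at a cost exponential in $M$. Their polynomial bound assumes $\gamma$-separated states and episodes of length about $M^2/\gamma^2$. Theorem 2 needs no separation and allows $h$ to be smaller than both $H$ and $M$.

Algorithm 1 follows the disagreement loop of Kwon et al. (2024). Its analysis uses the determinant argument of Awerbuch and Kleinberg (2008). Measuring squares through repeated samples is familiar from grouped-sample mixture models (Vandermeulen and Scott, 2019).

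For a single Bernoulli arm, Tian et al. (2017) determine how well a population can be recovered from few trials per individual. A recent preprint (arXiv:2612.27957) studies the training budget needed to match an oracle with one or two arms.

Analytic continuation in an erasure probability comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Filtering out distant components is also used there (Lovett and Zhang, 2015; De et al., 2016). Those results concern binary vectors seen through a fixed channel. Theorem 1 handles adaptive experiments and arbitrarily close reward distributions. The step that removes our damping is an inequality of Vybíral (2020).

Our lower bounds build on interleaved mixtures (Moitra and Valiant, 2010). Proposition 2 is related to the superpolynomial lower bound of Regev and Vijayaraghavan (2017) for separated Gaussians.

## 8 Discussion & conclusion

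A latent model can support longer searches than any that were used to learn it. For regular rewards above the square-root threshold, shortening the training searches multiplies the worst-case exponent of the sample size in proportion.

Our constants are large, and Algorithm 1 is not computationally efficient. The learner assigns the training treatments, so the upper bounds do not apply to arbitrary historical records. Three gaps remain: the factor $\log r$ in Remark 2, the range between $r$ and $r^3$ for general rewards, and Gaussian rewards below the square-root threshold.

# Appendix

## A Proofs

### A.1 Lower bounds

Suppose that no output is successful for both of two models $\nu_+$ and $\nu_-$. A successful learner makes the two laws of its data differ by at least $1$ in norm. Replacing one patient at a time bounds that difference by $ND_h(\nu_+,\nu_-)$. Hence

$$N\,D_h(\nu_+,\nu_-)\ge1. \tag{4}$$

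Both reward families satisfy $\|\partial_u^jp_u^{\otimes n}\|\le(6nj)^{j/2}$ for $j\ge1$. Indeed, the derivative divided by the density has $L^2$ norm $(n^jj!)^{1/2}$ in the Gaussian case, and $j!\binom nj^{1/2}(u(1-u))^{-j/2}$ in the Bernoulli case.

Take a grid $u_x=1/4+\gamma x$, $x=0,\dots,\ell$, with $\ell\gamma\le1/2$, and weights $B(x)=2^{-\ell}\binom\ell x$. For real $\omega$,

$$\Big\|\sum_xB(x)e^{\mathrm i\omega x}p_{u_x}^{\otimes n}\Big\|\le\Big(|\cos(\omega/2)|+\tfrac12\gamma\sqrt{6n\ell}\Big)^\ell. \tag{5}$$

To see this, let $S$ shift $u$ by $\gamma$. The sum is $\big(\frac{1+e^{\mathrm i\omega}}2+\frac{e^{\mathrm i\omega}}2(S-1)\big)^\ell$ applied to $p_u^{\otimes n}$ at $u=1/4$. Expand the power, and bound each $j$th difference by $\gamma^j$ times the bound on the $j$th derivative.

**Proof of Proposition 1.** We use one arm, and give any others a fixed mean. Let $\nu_+$ and $\nu_-$ put weights $2B(x)$ on the even and odd grid points, respectively. We claim that if $\gamma H\ge20$, then

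$$D_H(\nu_+,\nu_-)\ge\exp\big(-2\pi^2/(H\gamma^2)\big). \tag{6}$$

For Gaussian rewards, let $\bar R$ be the average of $H$ trials. The expectation of $e^{\mathrm i\pi\bar R/\gamma}$ alternates in sign along the grid and has modulus $e^{-\pi^2/(2H\gamma^2)}$. This gives (6).

For Bernoulli rewards, take a Poisson$(H/2)$ number of trials, and choose $\omega\in(0,\pi/2)$ with $\sin\omega=2\pi/(H\gamma)$. The expectation of $e^{\mathrm i\omega\sum_tR_t}$ is $\exp(Hu_x(e^{\mathrm i\omega}-1)/2)$. Its argument increases by $\pi$ at each grid step. Its modulus is at least the right side of (6), since $1-\cos\omega\le\sin^2\omega$. The two mixture expectations therefore differ by at least twice that side. Discarding runs of more than $H$ trials loses at most $2e^{-0.19H}$. This is at most the right side of (6), because $\gamma H\ge20$ and $H\ge40$. The claim follows.

For (a), set $\gamma=2\pi/\sqrt{H\log(1/\epsilon)}$ and $\ell=\lfloor1/(6h\gamma^2)\rfloor$. The hypotheses give $\ell\gamma\le1/2$, $\gamma H\ge20$ and $\max\{2,cr\log(1/\epsilon)\}\le\ell\le M$. By (6), $D_H\ge\sqrt\epsilon>2\epsilon$, so no output succeeds for both models. By (5) with $\omega=\pi$, we have $D_h\le2^{1-\ell}$. Now apply (4).

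For (b), set $\gamma=1/(4h)$ and $\ell=h+1$. Again $D_H\ge\sqrt\epsilon$. The law of $h$ Bernoulli trials is a polynomial of degree $h$ in $u$, so its $\ell$th difference vanishes. Thus $D_h=0$. ■

**Proof of Proposition 2.** Let $C_1=40000$, and let $c_1$ be a sufficiently small constant. Put

$$\ell=\lfloor c_1r\rfloor,\qquad d=\Big\lfloor\frac{\log M}{\log(\ell+1)}\Big\rfloor,\qquad\gamma=\sqrt{C_1d/H}.$$

The hypotheses make $\ell$ and $d$ larger than any required constant. They also give $d\le H$ and $\ell\gamma\le1/4$.

*The lattice.* Choose a prime $P\in[e^{d/20},2e^{d/20}]$. There is $g\in\mathbb Z_P^d$ such that:

1. No nonzero $v\in\mathbb Z^d$ with $|v|^2\le d/500$ has $g\cdot v\equiv0$.
2. For every $t\in\mathbb Z_P$, at least $d/6$ coordinates $j$ satisfy $|\sin(\pi tg_j/P)|\le1/\sqrt2$.

Indeed, draw $g$ uniformly. The number of short vectors in the first condition is at most $e^{d/100}(\sum_{j\in\mathbb Z}e^{-5j^2})^d\le e^{d/40}$. Each is nonzero modulo $P$, and so violates the condition with probability $1/P$. The second condition is automatic for $t=0$. For $t\ne0$, the coordinates qualify independently with probability at least $1/3$. By Hoeffding's inequality, the total failure probability is at most $e^{-d/40}+Pe^{-d/18}<1$.

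*The models.* Give $\{0,\dots,\ell\}^d$ the product weights $\prod_jB(x_j)$. Condition on a most likely value of $g\cdot x$, which has probability at least $1/P$. Call the resulting weights $w(x)$. Both models use these weights, and in state $x$ arm $j\le d$ has mean $u_{x_j}\le1/2$.

Two further arms have means $3/4$ and $3/4-\Delta$. In $\nu_+$, the first of them is better exactly when $\sum_jx_j$ is even. In $\nu_-$, the order is reversed.

To name the state, try each of the first $d$ arms $\lfloor H/d\rfloor$ times, and pick the state nearest to the empirical means. By the first lattice condition and Markov's inequality, the error is at most $2000/(\gamma^2\lfloor H/d\rfloor)\le1/10$. This proves (a).

*Short experiments.* Expand the indicator of the conditioning event in characters of $\mathbb Z_P$. This writes $(-1)^{\sum_jx_j}w(x)$ as a sum of $P$ products

$$\prod_jB(x_j)e^{\mathrm i\omega_{t,j}x_j},\qquad\omega_{t,j}=\pi+2\pi tg_j/P,$$

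with coefficients of modulus at most one. The difference $\nu_+-\nu_-$ thus consists of $2P$ product terms, one for each $t$ and each order of the last two arms.

Fix one term and an $h$-step strategy, and let $n=\lfloor12h/d\rfloor$. Partition histories by the set $W\subseteq\{1,\dots,d\}$ of arms tried more than $n$ times. Always $|W|\le d/12$.

The part of the history law belonging to $W$ can be generated from a table of rewards, without knowing the state. The table has $n$ entries for each arm $j\le d$ outside $W$, and $h$ entries for every other arm. Under a product term, the table's measure is a product over arms, with every factor of norm at most one. For small $c_1$ we have $\frac12\gamma\sqrt{6n\ell}\le0.1$. By (5) and the second lattice condition, at least $d/12$ factors then have norm at most $0.81^\ell$. Summing over terms and sets $W$,

$$D_h(\nu_+,\nu_-)\le2P\,2^d\,0.81^{\ell d/12}\le e^{-\ell d/100}\le M^{-cr/\log r}.$$

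*No strategy succeeds for both models.* Suppose one did. For each $x$ of weight at least $1/(2M)$, it distinguishes the two orders of the last arms with error at most $1/4$. Each trial contributes KL divergence at most $6\Delta^2$. By change of measure (Kaufmann et al., 2016, Lemma 1), the expected accumulated divergence is at least $\mathrm{kl}(1/4,3/4)>1/2$. So the expected stopping time in each such state exceeds $1/(12\Delta^2)$. These states have total weight at least $1/2$, contradicting $\mathbb E_\nu[\tau]\le1/(25\Delta^2)$. Equation (4) proves (b). ■

### A.2 Learning at the short horizon

**Proof of Lemma 1.** At most $nn_T$ patients are used, which gives the stated count. Choose $\nu'\in\mathcal N$ with $D_h(\nu',\nu)\le\zeta$. With probability at least $1-\beta$, all observed Scheffé frequencies are within $\zeta/2$ of their expectations, by Hoeffding's inequality. On this event $\nu'$ always survives, and every survivor is within $4\zeta$ of $\nu'$ on every completed test.

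A *statistic* of a strategy is a function $\theta\mapsto\int\alpha\,dP_\theta^\pi$ with $|\alpha|\le1$. Let $\mathcal G$ be the convex hull of the statistics of the current blocks and of all functions bounded by $\zeta$. A product of two block statistics is a statistic of a test. Every survivor $\mu$ therefore satisfies

$$|\mathbb E_\mu[fg]-\mathbb E_{\nu'}[fg]|\le4\zeta\qquad(f,g\in\mathcal G). \tag{7}$$

Note that $1\in\mathcal G$.

Let $\theta_1,\dots,\theta_m$ be the states of $\nu'$. For each $t=1,\dots,k$, the analysis maintains functions $v_{t,1},\dots,v_{t,m}$ whose restrictions to these states form a basis of $\mathbb R^m$. Initially $v_{t,i}=\zeta\mathbf 1\{\theta=\theta_i\}$. Later, some are replaced by statistics of $t$-step prefixes of members of $\Pi$.

*Claim.* If two survivors differ by more than $\eta/2$ on $\pi$, then for some $t$, a statistic of the first $t$ steps of $\pi$ has a coefficient of modulus above $2$ in the basis $(v_{t,i})_i$.

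Given the claim, swap that statistic into the basis when $\pi$ is added. This more than doubles the absolute determinant, which starts at $\zeta^m$ and never exceeds $m^{m/2}$. At most $J$ swaps are possible in total. The algorithm therefore stops with all survivors within $\eta/2$ of one another, and $D_k(\hat\nu,\nu)\le\eta/2+\zeta\le\eta$.

To prove the claim, suppose all such coefficients have modulus at most $2$. Let $P_{\theta,t}$ be the law of the first $t$ steps of $\pi$. Inverting the basis gives signed measures $Q_{t,i}$ such that

$$\tilde P_{\theta,t}:=\sum_iv_{t,i}(\theta)Q_{t,i}$$

equals $P_{\theta,t}$ on the states of $\nu'$. The coefficients of a statistic are $\int\alpha\,dQ_{t,i}$, so $\|Q_{t,i}\|\le2$. For $t=0$, use the single function $1$ and the point mass on the empty history.

Let $\mathsf T_\theta$ extend a history by one step of $\pi$ under type $\theta$, and set $\Gamma_{\theta,t}=\mathsf T_\theta\tilde P_{\theta,t-1}-\tilde P_{\theta,t}$. This vanishes on the states of $\nu'$. Since $\mathsf T_\theta$ is a contraction,

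$$\|P_{\theta,k}-\tilde P_{\theta,k}\|\le\sum_{t=1}^k\|\Gamma_{\theta,t}\|. \tag{8}$$

Fix $|\alpha|\le1$. Splitting histories according to the next arm gives

$$\int\alpha\,d(\mathsf T_\theta Q_{t-1,i})=\sum_a\int\psi_{i,a}\,dp^a_\theta,$$

where the functions $\psi_{i,a}$ do not depend on $\theta$ and $\sum_a\|\psi_{i,a}\|_\infty\le2$. The product of $v_{t-1,i}$ with a one-trial statistic is either a block statistic or bounded by $\zeta$. Hence $f(\theta)=\int\alpha\,d\Gamma_{\theta,t}$ lies in $4M\mathcal G$. Since $f=0$ on the states of $\nu'$, (7) gives $\mathbb E_\mu[f^2]\le64M^2\zeta$.

For each state $\theta$ of $\mu$, choose $\alpha$ to be the sign of $\Gamma_{\theta,t}$. Then $\mu(\theta)\|\Gamma_{\theta,t}\|^2\le64M^2\zeta$. Summing over states gives $\mathbb E_\mu\|\Gamma_{\theta,t}\|\le8M^{3/2}\sqrt\zeta$. By (8), and by (7) applied to each $v_{k,i}$,

$$\|P_\mu^\pi-P^\pi_{\nu'}\|\le8kM^{3/2}\sqrt\zeta+8M\zeta\le\eta/4.$$

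This holds for every survivor, contradicting the hypothesis of the claim. ■

### A.3 The extrapolation inequality

We first record the form of the two-constants theorem that we need.

**Lemma 2.** *Let $\Omega\subset\mathbb C$ be a bounded Jordan domain with $0\in\partial\Omega$ and $(0,1]\subset\Omega$. Let $0<p<1$, and let $\omega$ be the harmonic measure of $[0,p]$ in $\Omega\setminus[0,p]$, seen from $1$. Let $f_z$ be a random entire function, and let $s,A,\varepsilon>0$. If $\mathbb E|f_z|^s\le A$ on $\overline\Omega$ and $\mathbb E|f_z|^s\le\varepsilon$ on $[0,p]$, then $\mathbb E|f_1|^s\le A^{1-\omega}\varepsilon^\omega$.*

*Proof.* Let $\lambda$ be harmonic measure on the boundary, seen from $1$. Let $B(z)$ equal $\varepsilon$ on the slit and $A$ elsewhere. Subharmonicity of $\log|f_z|$ and Jensen's inequality give

$$\frac{|f_1|^s}{A^{1-\omega}\varepsilon^\omega}\le\exp\int\log\frac{|f_z|^s}{B(z)}\,d\lambda\le\int\frac{|f_z|^s}{B(z)}\,d\lambda.$$

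Take expectations. ■

For the disc $|z-1|<1$, the formula for a radial slit (Garnett and Marshall, 2005, Chapter III) gives

$$\omega=\frac2\pi\arcsin\frac p{2-p}\ge\frac p\pi. \tag{9}$$

The next lemma will control the damping. Assume regular rewards and let $q=\kappa^2$. Fix types $\theta_1,\dots,\theta_m$, a reference index $i$, and a list $\sigma=(a_1,\dots,a_n)$ of arms. Let $P_j$ be the law of one pass through the list under $\theta_j$, and put $e_{j,t}=\theta_j(a_t)-\theta_i(a_t)$. For $w\in\mathbb R^m$, define

$$\|w\|_\sigma=\Big\|\sum_jw_jP_j^{\otimes(q+2)}\Big\|.$$

**Lemma 3.** *With $c_0=1/(8\kappa^3)$,*

$$\Big|\sum_jw_j\prod_t(1-e_{j,t}^2)\Big|\le2m\,\|w\|_1^{1-c_0}\,\|w\|_\sigma^{c_0}.$$

*Proof.* Normalize $\|w\|_1=1$. Put $x=\|w\|_\sigma\le1$ and $d_j=\sum_te_{j,t}^2$, and fix $B\ge1$.

*Filtering distant types.* Let $L_j$ be the likelihood ratio of $\theta_j$ to $\theta_i$ on the first $q$ passes. Let $E$ be the event that $L_j\le Be^{-\kappa d_j}$ for all $j$, and let $F_j$ be its probability under $\theta_j$. A change of measure gives

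$$F_j\le Be^{-\kappa d_j}. \tag{10}$$

Markov's inequality for $\sqrt{L_j}$, together with (2), gives $1-F_i\le mB^{-1/2}$. By Cauchy–Schwarz and (2),

$$1-F_j\le e^{\kappa^3d_j/2}(mB^{-1/2})^{1/2}.$$

Since $1-F_j\le(1-F_j)^{2/\kappa^3}$, it follows that $(1-F_j)e^{-d_j}\le mB^{-1/(2\kappa^3)}$. Also $0\le\prod_t(1-e_{j,t}^2)\le e^{-d_j}$. Replacing $w_j$ by $w_jF_j$ therefore changes the sum in the lemma by at most $mB^{-1/(2\kappa^3)}$.

*Using the rank.* On the remaining two passes, let

$$g=\sum_jw_jF_j\frac{dP_j^{\otimes2}}{dP_i^{\otimes2}},$$

and take $L^p$ norms under $P_i^{\otimes2}$. Integrating the first $q$ passes over $E$ shows that $\|g\|_{L^1}\le x$. By (2) and (10), $\|g\|_{L^4}\le\sum_j|w_j|F_je^{\kappa d_j/2}\le B$. Interpolation gives $\|g\|_{L^2}\le x^{1/3}B^{2/3}$.

For $U\subseteq\{1,\dots,n\}$, let $\chi_U=\prod_{t\in U}(R_t-\theta_i(a_t))$, where $R_t$ is the $t$th reward of a pass. These functions are orthogonal under $P_i$ and have norm at most one. By Bessel's inequality, the matrix

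$$A_{UV}=\langle g,\chi_U\otimes\chi_V\rangle=\sum_jw_jF_j\prod_{t\in U}e_{j,t}\prod_{t\in V}e_{j,t}$$

has Frobenius norm at most $\|g\|_{L^2}$. Its rank is at most $m$, so its nuclear norm is at most $\sqrt m\,\|g\|_{L^2}$. Hence

$$\Big|\sum_jw_jF_j\prod_t(1-e_{j,t}^2)\Big|=\Big|\sum_U(-1)^{|U|}A_{UU}\Big|\le\sqrt m\,x^{1/3}B^{2/3}.$$

Take $B=x^{-1/4}$, or let $B\to\infty$ if $x=0$. ■

**Proof of Theorem 1 for regular rewards.** Let $\theta_1,\dots,\theta_m$, with $m\le2M$, be the states of the two models. Put $y_j=\mu(\theta_j)-\nu(\theta_j)$, so that $\|y\|_1\le2$. Fix an $H$-step strategy $\pi$ with arms $A_t$ and rewards $R_t$. Fix an index $i$, and let $\mathbb E_i$ denote expectation under $P^\pi_{\theta_i}$. Define

$$X_{j,t}=\frac{dp^{A_t}_{\theta_j}}{dp^{A_t}_{\theta_i}}(R_t)-1,\qquad d_{ij}=\sum_{t=1}^H\big(\theta_i(A_t)-\theta_j(A_t)\big)^2,$$

$$f_z=\sum_jy_j\,e^{-\kappa zd_{ij}}\prod_{t=1}^H(1+zX_{j,t}).$$

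*Step 1: complex $z$.* On the disc $|z-1|\le1$ we have $|z|^2\le2\operatorname{Re}z$. Given the past, $X_{j,t}$ has mean zero. By (2), its variance is at most $\kappa(\theta_i(A_t)-\theta_j(A_t))^2$. Cauchy–Schwarz gives

$$\mathbb E_i\big[\,|1+zX_{j,t}|\ \big|\ \text{past}\big]\le\exp\big(\kappa\operatorname{Re}z\,(\theta_i(A_t)-\theta_j(A_t))^2\big).$$

The damping cancels this factor at every step. Thus $\mathbb E_i|f_z|\le2$ on the disc.

*Step 2: small real $z$.* Let $p=k/(4(q+2)(\kappa+1)H)$ and $z\in[0,p]$. Consider the following experiment on one patient.

1. Run $\pi$. At each step, carry out the trial with probability $z$. Otherwise give $\pi$ a reward simulated from $\theta_i$.
2. Form a list $\sigma$ containing, for each $t$, an independent Poisson$(\kappa z)$ number of copies of $A_t$.
3. Run $q+2$ passes through $\sigma$ on the patient.

Record the history seen by $\pi$, the list, and the rewards from the passes.

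The number $Z$ of real trials depends only on the coins and Poisson variables, which can be drawn in advance. It satisfies $\mathbb Ee^{Z/(q+2)}\le\exp((e-1)(\kappa+1)zH)$, so $P(Z>k)\le e^{-k/(2q+4)}$. Conditioning on the auxiliary randomness shows that the laws of the record under $\mu$ and $\nu$ differ by at most

$$\varepsilon:=D_k(\mu,\nu)+2e^{-k/(2q+4)}.$$

We may assume $\varepsilon<1$, since otherwise (3) is trivial.

Under type $\theta_j$, the history seen by $\pi$ has density $\prod_t(1+zX_{j,t})$ with respect to $P^\pi_{\theta_i}$. Put $w_j=y_j\prod_t(1+zX_{j,t})$. The distance between the two laws of the record is then exactly $\mathbb E_i\mathbb E_\sigma\|w\|_\sigma$. Also $\mathbb E_i\|w\|_1\le2$.

By the Poisson generating function, with the product taken with multiplicity,

$$f_z=\mathbb E_\sigma\sum_jw_j\prod_{a\in\sigma}\big(1-(\theta_j(a)-\theta_i(a))^2\big).$$

Lemma 3 and Hölder's inequality give $\mathbb E_i|f_z|\le4m\varepsilon^{c_0}$ on $[0,p]$. Combining this with Step 1, Lemma 2 and (9),

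$$\mathbb E_i|f_1|\le4m\,\varepsilon^{c_0p/\pi}\quad\text{for every reference index }i. \tag{11}$$

*Step 3: removing the damping.* Let $\rho_j$ be the density of $P_{\theta_j}^\pi$ with respect to a common dominating measure. At a fixed history, put $v_j=y_j\rho_j$ and $G_{ij}=e^{-\kappa d_{ij}}$.

The numbers $d_{ij}$ are squared Euclidean distances, and the Gaussian kernel is positive semidefinite. So there are unit vectors $\psi_j$ with $\langle\psi_i,\psi_j\rangle=e^{-\kappa d_{ij}/2}$. The matrix $Y=\sum_jv_j\psi_j\psi_j^\top$ has rank at most $m$, and therefore

$$\Big(\sum_jv_j\Big)^2=(\operatorname{tr}Y)^2\le m\|Y\|_F^2=m\,v^\top Gv\le m\|v\|_1\|Gv\|_1.$$

The integral of $\|v\|_1$ over histories is at most $2$. The integral of $|(Gv)_i|$ is the left side of (11). Taking square roots and applying Cauchy–Schwarz,

$$\|P^\pi_\mu-P^\pi_\nu\|\le\big(8m^3\varepsilon^{c_0p/\pi}\big)^{1/2}\le8M^{3/2}\varepsilon^{c_0p/(2\pi)}.$$

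Since $p$ is a constant multiple of $k/H$, this proves (3). ■

**Proof of Theorem 1 for arbitrary rewards.** Define $X_{j,t}$ as before, using the absolutely continuous part of each reward law. Then $X_{j,t}\ge-1$, and its conditional mean is at most zero. We omit the damping and set $f_z=\sum_jy_j\prod_t(1+zX_{j,t})$.

Let $\varphi(u)=(1-u)/2+u^2/16$, which is positive and decreasing for $u\le1.1$. Define

$$\Omega=\{u+\mathrm iv:\ 0<u<1.1,\ v^2<u^2\varphi(u)\}.$$

For $z=u+\mathrm iv\in\overline\Omega$ and $x\ge-1$,

$$(1+ux/2)^4-(1+ux)^2=u^2x^2\varphi(-ux)\ge v^2x^2.$$

Thus $|1+zx|^{1/2}\le1+ux/2$. Taking conditional expectations step by step gives $\mathbb E_i|f_z|^{1/2}\le\sum_j|y_j|^{1/2}\le m$ on $\overline\Omega$.

Let $p=k/(8H)$ and $\varepsilon=D_k(\mu,\nu)+2e^{-k/2}$, again assumed below one. For $z\in[0,p]$, run only the first stage of the experiment above. It uses more than $k$ real trials with probability at most $e^{-k/2}$. The function $f_z$ is the density of the absolutely continuous part of the difference of its two laws. Hence $\mathbb E_i|f_z|^{1/2}\le\sqrt\varepsilon$.

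The domain $\Omega$ contains the sector $0<|z|<1/4$, $|\arg z|<\pi/6$. The map $z\mapsto(4z)^3$ sends this sector to a half-disc containing the disc of radius $1/2$ about $1/2$. By (9) and domain monotonicity, the slit $[0,p]$ has harmonic measure at least $128p^3/\pi$ seen from $2^{-1/3}/4$. Harnack's inequality in the fixed domain $\Omega\setminus[0,1/8]$ gives harmonic measure at least $cp^3$ seen from $1$. Lemma 2 then yields $\mathbb E_i|f_1|^{1/2}\le m\varepsilon^{cp^3/2}$.

Finally, where $\rho_i$ is the largest of the densities, $|\sum_jy_j\rho_j|\le(2\rho_i|\sum_jy_j\rho_j|)^{1/2}$. Integrating and summing over $i$ gives

$$\|P_\mu^\pi-P_\nu^\pi\|\le\sqrt2\,m^2\varepsilon^{cp^3/2}\le8M^2\varepsilon^{cp^3/2}.\qquad■$$

### A.4 Fixed-confidence search

**Proof of Corollary 1.** Apply Theorem 2 with $\epsilon=Q^{-C'}$, for a large constant $C'$, and suppose $D_H(\hat\nu,\nu)\le\epsilon$. Define

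$$\operatorname{dist}(\theta,\theta')=\max_a\|p^a_\theta-p^a_{\theta'}\|.$$

The laws of an $n$-step history under two types differ by at most $n\operatorname{dist}(\theta,\theta')$. By the second part of (2), their means differ by at most $\sqrt{\kappa\operatorname{dist}(\theta,\theta')}$.

*Recovering the states.* Let $\theta_s$ range over the true states, and let $B$ be the confusion matrix of the identifying strategy. In the maximum row-sum norm, $\|I-B\|\le2/3$, so $\|B^{-1}\|\le3$. Set

$$I_s(\theta)=\sum_{s'}P_\theta(\text{the strategy names }s')\,(B^{-1})_{s's}.$$

Then $I_s/3$ is an $h_0$-step statistic. Moreover, $I_s(\theta_{s'})=\mathbf 1\{s=s'\}$, and $\sum_sI_s(\theta)=1$ for every type $\theta$.

For a one-trial statistic $\phi$, the function $I_s^2(\phi-\phi(\theta_s))^2/36$ is an $H$-step statistic that vanishes on all true states. Its mean under $\hat\nu$ is therefore at most $\epsilon$. For each state $\theta$ of $\hat\nu$, choose $s(\theta)$ with $I_{s(\theta)}(\theta)\ge1/M$. Optimizing over $\phi$ gives

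$$\hat\nu(\theta)\operatorname{dist}(\theta,\theta_{s(\theta)})^2\le36M^2\epsilon.$$

The mean of this distance under $\hat\nu$ is thus at most $\gamma=6M^{3/2}\sqrt\epsilon$. Comparing the expectations of $I_s$ gives

$$|\hat\nu\{\theta:s(\theta)=s\}-\nu(\theta_s)|\le3\epsilon+3h_0\gamma.$$

Consequently, there is a coupling of $\hat\nu$ and $\nu$ with expected distance at most $\lambda^2:=27M^{5/2}h_0\sqrt\epsilon$.

Under this coupling, the distance exceeds $\lambda$ with probability at most $\lambda$. Retain the states of $\hat\nu$ whose weight exceeds $\lambda$. Each retained state is within $\lambda$ of a true state. Each true state of weight above $(M+1)\lambda$ is within $\lambda$ of a retained state.

*Bounding the search length.* A majority vote over repeated runs of the identifying strategy has error at most $\xi$ after $T_0=h_0\lceil18\log(1/\xi)\rceil$ trials. So there is a strategy feasible at level $\delta-3\xi$ whose expected length is at most both $T_0$ and $\mathrm{OPT}(\delta-3\xi)+\xi/4$.

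If this strategy has not stopped after $T_1=\lceil4T_0^2/\xi\rceil$ trials, abandon it and run the vote. The result uses at most $T=T_0+T_1$ trials and has error at most $\delta-2\xi$ in every true state. By Markov's inequality, its expected length is at most $\mathrm{OPT}(\delta-3\xi)+\xi/2$.

*Solving the estimated problem.* For large $C'$ we have $(M+1)\lambda<\xi$, $T\lambda\le\xi$ and $\sqrt{\kappa\lambda}<\Delta/2$. A type within $\lambda$ of a true state then has the same best arm. For any strategy of at most $T$ trials, their error probabilities differ by at most $\xi$. The expected lengths of such a strategy under $\nu$ and $\hat\nu$ differ by at most $T^2\lambda^2\le\xi/8$.

Consider strategies of at most $T$ trials with error at most $\delta-\xi$ in every retained state. Return one that minimizes $\mathbb E_{\hat\nu}[\tau]$ among these, to within $\xi/4$. The truncated strategy above is feasible for this problem. The returned strategy therefore has error at most $\delta$ in every true state of weight at least $\xi$, and

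$$\mathbb E_\nu[\tau]\le\mathrm{OPT}(\delta-3\xi)+\frac\xi2+\frac\xi4+2\cdot\frac\xi8=\mathrm{OPT}(\delta-3\xi)+\xi.\qquad■$$
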